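# Byzantine Robustness under Arbitrary Participation: One Method Is Near-Optimal for Every Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Byzantine-robust learning with client sampling usually assume that all clients are equally likely to be sampled. Real participation is uneven, changes over time, and may favor the attackers. For smooth non-convex problems and errors below the heterogeneity level, we determine the best achievable error under each participation schedule, up to logarithmic factors. A schedule assigns an arbitrary probability to every client in every round. Rounds are independent, and clients within a round are not positively correlated, so every deterministic pattern is included. The answer is the sum of a Byzantine error floor and a term governed by an explicit quantity, the *capacity* of the schedule. A single method attains it without knowing the future of the schedule, even if Byzantine clients form a majority in every round. The matching lower bound covers randomized first-order methods with any fixed number of local steps and uses no Byzantine clients. When there are no Byzantine clients, we extend the characterization to arbitrary correlations within a round.

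## 1 Introduction

A federated server hears from few of its clients in any one round, and some clients may be *Byzantine*, that is, free to send arbitrary messages. The two difficulties reinforce each other, because a small Byzantine minority can be a majority among the clients who are present.

Malinovsky et al. (2024) showed that clipping gradient differences lets a method survive such rounds. Their server samples uniformly from the whole population and occasionally needs a round large enough to guarantee an honest majority. They left non-uniform sampling and arbitrary participation open. These cases matter because a server can sample only devices that are available. An honest phone may be available once a week, while an attacker can stay online.

Even without attackers, it is not known what a given participation pattern allows. Existing upper bounds use summaries such as the smallest participation probability or the average delay. *Given a participation schedule, what is the smallest error that any method can guarantee, and can one robust method attain it for all schedules?*

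**Our Contributions.** We answer both questions up to logarithmic factors, for errors below the heterogeneity level $\zeta$. Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $\delta$ the Byzantine fraction.

- **The optimal error.** We define the capacity $\mathrm{Cap}$ of a schedule by an explicit formula. The minimax squared gradient norm after $T$ rounds is
$$\Theta\big(\delta\min\{\zeta^2,L\Delta\}\big)+\widetilde\Theta(\varepsilon_\star^2),\qquad\text{where }\ \varepsilon_\star^2\approx \frac{L\Delta}{\mathrm{Cap}_{\zeta^2/\varepsilon_\star^2}(T)}.$$
The first term does not depend on the schedule, and the second does not depend on $\delta$ (Corollary 4.3).
- **One method for all schedules.** Byz-Tree-AP attains this error using only the probabilities of past and current rounds. Its clients are stateless, and it never needs a large round (Theorem 4.1).
- **A lower bound for every schedule** (Theorem 4.2). To our knowledge, this is new even without Byzantine clients.
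- **Arbitrary correlations.** For $\delta=0$, a geometric version of the capacity gives the same characterization for all sampling distributions (Theorem 4.6).

### 1.1 Related Work

**Byzantine robustness.** Karimireddy et al. (2021) introduced centered clipping. Karimireddy et al. (2022) proved that an error of order $\delta\zeta^2$ is unavoidable. Shi et al. (2025) give lower bounds under full participation. With client sampling, Allouah et al. (2024) need an honest majority in each cohort. Malinovsky et al. (2024) and Otsuka et al. (2026) tolerate Byzantine majorities, but give all clients the same sampling probability. These works allow stochastic local gradients. We count rounds and let clients compute exact local gradients.

**Partial participation and client sampling.** Without attackers, Horváth and Richtárik (2019), Gu et al. (2021) and Wang and Ji (2022) give upper bounds for non-uniform or arbitrary participation. Tyurin and Richtárik (2023) reach gradient norm $\varepsilon$ in $O((1+\sqrt n/C)L\Delta/\varepsilon^2)$ rounds with uniform cohorts of $C$ out of $n$ clients. Peng et al. (2026) prove that $\sqrt n\,L\Delta/\varepsilon^2$ gradient calls are necessary under individual smoothness. Closest in spirit is Tyurin (2025), who finds optimal time complexities for arbitrary deterministic worker speeds in a different, stochastic model. The optimal method for heterogeneous data in that model hears from every worker at every step.

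**Techniques.** Our method combines known tools: the weights of Horvitz and Thompson (1952), centered clipping, the metric median (Hsu and Sabato, 2016), and gradient differences arranged in a binary tree (Asi et al., 2021; Arora et al., 2023). The new ingredient is a waiting rule whose waiting periods themselves certify a lower bound.

Our hard instance follows the chains of Carmon et al. (2020), and its gated links follow Peng et al. (2026). Confining the disagreement between clients to the front of the chain adapts an idea of Arjevani et al. (2023). Alternating links between two groups comes from Arjevani and Shamir (2015). We fit links of different lengths to an arbitrary schedule. The Gram-matrix view in Appendix D is related to Chen et al. (2020).

## 2 Preliminaries

There are $n\ge2$ clients. An unknown set $\mathcal B$ of at most $\delta n$ of them is Byzantine, where $\delta\le1/3$ and $\delta n$ is an integer. The others form the set $\mathcal G$, of size $G$. Starting from $x^0\in\mathbb R^d$, we seek a point with small gradient of
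$$f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x).$$

**Notation.** We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. Let $\mathrm{clip}_\lambda(x)=\min\{1,\lambda/\|x\|\}x$, with $\mathrm{clip}_\lambda(0)=0$. Given points with nonnegative weights, $\mathrm{Med}$ returns the input point around which the smallest closed ball holds more than half of the total weight. It returns $0$ if all weights vanish. Weights are equal unless specified.

**Assumption 2.1 (Smoothness and initialization).** For $i\in\mathcal G$, the gradient $\nabla f_i$ is $L$-Lipschitz. Moreover,
$$f(x^0)-\inf f\le\Delta,\qquad \frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x^0)\|^2\le2L\Delta.$$

For nonnegative losses, both inequalities hold with $\Delta=f(x^0)$. The second replaces the usual requirement of a good initial gradient estimate.

**Assumption 2.2 (Heterogeneity).** For some $\zeta\in(0,\infty]$ and all $x$, we have $\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

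The value $\zeta=\infty$ is allowed. Put $\zeta_0^2=\min\{\zeta^2,2L\Delta\}$.

**Participation.** A *schedule* is a sequence of distributions on subsets of $[n]$. In round $t$, the set $S_t$ of participants is drawn from the $t$-th distribution, independently of the past. Let $p_{it}=\mathbb P(i\in S_t)$. Our server learns $S_t$ and $(p_{it})_{i\in[n]}$ in round $t$.

The losses and $\mathcal B$ may be chosen with knowledge of the schedule and the method. Byzantine clients in $S_t$ may use everything except future random draws to choose their replies. A missing reply is read as zero.

**Assumption 2.3 (No positive correlation).** For all $t$ and $i\ne j$, we have $\mathbb P(i,j\in S_t)\le p_{it}p_{jt}$.

This covers all deterministic patterns and independent participation with arbitrary probabilities. It also covers uniform cohorts drawn from arbitrary, changing sets of available clients.

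**Methods.** In each round the server sends any messages to the participants. Each honest participant evaluates its own loss and gradient at up to $Q$ adaptively chosen points and sends any reply. The number $Q$ is arbitrary but independent of $d$. A method may be randomized, have unlimited memory, and know the whole schedule in advance.

The *minimax error* $\mathcal E(T)$ is the infimum of all $\varepsilon$ for which some method outputs, after $T$ rounds, a point with $\|\nabla f(\widehat x)\|\le\varepsilon$ with probability at least $2/3$. This must hold for all dimensions, admissible losses and attacks.

**Capacity.** For a group $H\subseteq[n]$ and an interval $W$ of rounds, let
$$m(H,W)=\sum_{i\in H}\sum_{t\in W}p_{it}$$
be the expected number of appearances. Let $W^-$ denote $W$ without its last round.

**Definition 2.4 (Capacity).** Let $\gamma\in[1,\infty]$. A nonempty group $H$ is *underobserved* in $W$ if
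$$m(H,W)\le\min\{|H|/2,\ \gamma|H|/n-1\}.$$
Define
$$\mathrm{cost}_\gamma(W)=\min_{H\text{ underobserved in }W}\frac n{|H|}\sqrt{1+m(H,W)},\qquad \mathrm{Cap}_\gamma(T)=\min\sum_j\mathrm{cost}_\gamma(W_j^-).$$
The first minimum is $\infty$ if there is no such group. The second runs over partitions of $\{1,\dots,T\}$ into intervals $W_j$.

The cost is nondecreasing in $W$ and nonincreasing in $\gamma$, and $\mathrm{cost}_\gamma(\emptyset)=1$. Hence $1\le\mathrm{Cap}_\gamma(T)\le T$. The cost can be computed by sorting, since the best group of each size consists of the least frequent clients.

To interpret the definition, take $\gamma=\zeta^2/\varepsilon^2$. A group can shift the average gradient by $\varepsilon$, and hide this shift from $m$ observations, if its members have gradients of size $\varepsilon\frac n{|H|}\sqrt{1+m}$. Being underobserved means that the group is not exhausted and that such gradients respect the heterogeneity bound. By smoothness, they take a distance $\mathrm{cost}\cdot\varepsilon/L$ to build up, over which $f$ falls by $\mathrm{cost}\cdot\varepsilon^2/L$. Thus $\mathrm{Cap}\cdot\varepsilon^2/L$ is the initial gap needed to keep a method busy for $T$ rounds.

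## 3 New Method: Byz-Tree-AP

Given a target $\varepsilon\le\zeta_0$, set
$$K=\Big\lceil\frac{L\Delta}{\varepsilon^2}\Big\rceil,\quad J=1+\lceil\log_2K\rceil,\quad\Lambda=50J,\quad\gamma=\frac{\Lambda^2\zeta^2}{\varepsilon^2},\quad V=\frac{\zeta_0^2}{\varepsilon^2},\quad R=\lceil6\ln(20K)\rceil.\tag{1}$$
At any time, the server asks every client $i$ that appears for a vector $z_i$, which is a gradient or a difference of two gradients. It uses two subroutines.

**Waiting: $\mathrm{Batch}(r)$.** A *window* is an interval of rounds that ends as soon as its $\mathrm{cost}_\gamma$ exceeds $r$. A batch $W$ consists of $2P$ consecutive windows, where $P=\lceil\ln(3nr^2)\rceil$.

Let $\tilde z_i$ be the first reply of client $i$ in the batch. Rank the clients $1,\dots,n$ by increasing $m(\{i\},W)$, breaking ties by index. Clients of rank below $2n/\min\{r,\gamma\}$ get weight zero. The others get
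$$w_i=\frac{\mathbf 1\{i\text{ appears in }W\}}{n\pi_i},\qquad \pi_i=1-\prod_{t\in W}(1-p_{it}).$$

**Robust averaging: $\mathrm{Estimate}(z,b)$.**

1. Run $\mathrm{Batch}(\Lambda b)$ a total of $R$ times. In each batch, take the weighted $\mathrm{Med}$ of the replies. Let $\mu$ be the $\mathrm{Med}$ of the $R$ results.
2. Run $\mathrm{Batch}(\Lambda b)$ another $R$ times. In each batch, compute $\mu+\sum_iw_i\,\mathrm{clip}_{92b\varepsilon}(\tilde z_i-\mu)$. Return the $\mathrm{Med}$ of the $R$ results.

Let $\nu(k)$ be the largest power of two dividing $k$, with $\nu(0)=\infty$.

> **Algorithm 1: Byz-Tree-AP (Byzantine-tolerant tree method for arbitrary participation)**
>
> For $k=0,\dots,K-1$:
>
> 1. If $\nu(k)\ge V$, request $z_i=\nabla f_i(x^k)$ and set $g^k=\mathrm{Estimate}(z,V)$.
> 2. Otherwise, let $k'=k-\nu(k)$, request $z_i=\nabla f_i(x^k)-\nabla f_i(x^{k'})$, and set $g^k=g^{k'}+\mathrm{Estimate}(z,\nu(k))$.
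> 3. If $\|g^k\|\le2\cdot10^4\varepsilon$, stop and output $x^k$. Otherwise, set $x^{k+1}=x^k-\frac\varepsilon L\frac{g^k}{\|g^k\|}$.

Short gradient differences are frequent but need little coverage of the population. Long ones need more coverage and are proportionally rarer. Every client has expected weight at most $1/n$, so a larger participation probability gives an attacker no more than this share. The method does not use $\delta$.

## 4 Convergence Results

**Theorem 4.1 (Upper bound).** Let Assumptions 2.1–2.3 hold, let $\varepsilon>0$ satisfy $\sqrt\delta\,\zeta_0\le\varepsilon\le\zeta_0$, and use the parameters (1). There is an absolute constant $c_1$ with the following property. If
$$\mathrm{Cap}_\gamma(T)\ge c_1K\log^4(2nK),$$
then, with probability at least $0.9$, Algorithm 1 stops by round $T$ and outputs a point with $\|\nabla f(\widehat x)\|\le3\cdot10^4\varepsilon$.

The constants are not optimized. If the true heterogeneity is below $\varepsilon$, the theorem applies with $\zeta=\varepsilon$.

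If the probabilities are unknown, the server can use $p_{it}=\mathbf 1\{i\in S_t\}$. The guarantee then holds surely, in terms of the capacity of the realized pattern. This remains true when an adversary chooses the sets $S_t$ adaptively (Remark B.3).

**Theorem 4.2 (Lower bound).** Fix any schedule, and suppose that $0<\varepsilon\le\zeta$ and
$$\mathrm{Cap}_{\zeta^2/\varepsilon^2}(T)\le L\Delta/\varepsilon^2.$$
For every method there are losses satisfying Assumptions 2.1 and 2.2, with no Byzantine clients, such that the output after $T$ rounds satisfies
$$\|\nabla f(\widehat x)\|\gtrsim\varepsilon/\sqrt{\log(2T)}$$
with probability at least $0.9$.

The two theorems combine into our main result.

**Corollary 4.3 (Minimax error of a schedule).** For a schedule satisfying Assumption 2.3, let
$$\varepsilon_\star=\sup\big\{\varepsilon\in(0,\zeta]:\ \mathrm{Cap}_{\zeta^2/\varepsilon^2}(T)\le L\Delta/\varepsilon^2\big\}.$$
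Then
$$\sqrt\delta\,\zeta_0+\frac{\varepsilon_\star}{\sqrt{\log(2T)}}\ \lesssim\ \min\{\mathcal E(T),\zeta\}\ \lesssim\ \sqrt\delta\,\zeta_0+\varepsilon_\star\log^2(2nT).\tag{2}$$
In particular, for $\zeta=\infty$,
$$\mathcal E(T)^2=\Theta(\delta L\Delta)+\widetilde\Theta\big(L\Delta/\mathrm{Cap}_\infty(T)\big).$$

**Special cases.** The capacity has a closed form for standard schedules.

**Proposition 4.4.**

(a) Suppose $p_{it}=p_i$, with $0<p_1\le\dots\le p_n$. Put $M_h=\min\{h/2,\gamma h/n-1\}$ and
$$\Gamma=1+\max_{h\in[n]:\,M_h\ge0}\frac{hM_h}{n(p_1+\dots+p_h)\sqrt{1+M_h}}.$$
Then $T/\Gamma\le\mathrm{Cap}_\gamma(T)\le2T/\Gamma+\min\{\gamma,2n\}$.

(b) For a deterministic schedule, let $A(W)$ be the number of clients absent throughout $W$. Then
$$\frac n{2A(W)}\le\mathrm{cost}_\infty(W)\le\frac n{A(W)}.$$

(c) Suppose client $i$ appears deterministically once in every $\tau_i$ consecutive rounds, with $\tau_1\ge\dots\ge\tau_n$. Put $\Gamma=\max_hh\tau_h/n$. Then $T/(2\Gamma)\le\mathrm{Cap}_\infty(T)\le4T/\Gamma+6n$.

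Hence, for horizons $T\ge n\Gamma$ and targets above the error floor, the optimal number of rounds is $\widetilde\Theta(\Gamma L\Delta/\varepsilon^2)$ in the following cases.

| Schedule | $\Gamma$, up to logarithms |
|---|---|
| Uniform cohorts of size $C$, with $\varepsilon\ll\zeta$ | $1+\min\{\sqrt n,\zeta/\varepsilon\}/C$ |
| Probabilities $p_i$, with $\zeta=\infty$ | $1+\frac1n\big(\sum_ip_i^{-2}\big)^{1/2}$ |
| Periods $\tau_i$, with $\zeta=\infty$ | $\frac1n\sum_i\tau_i$ |

Random participation is governed by the $\ell_2$ norm of the waiting times, and periodic participation by their $\ell_1$ norm. At equal frequencies, every method can therefore be slower by a factor of about $\sqrt n$ under a periodic schedule.

For comparison, take uniform sampling with $C=1$ and $\varepsilon^2\asymp\delta\zeta^2$. If the average cohort size is kept constant, the bound of Malinovsky et al. (2024) is at least of order $\sqrt\delta\,nL\Delta/\varepsilon^2$. Ours is $\widetilde O(\delta^{-1/2}L\Delta/\varepsilon^2)$. Up to logarithms, this is smaller by a factor $\delta n$, the number of Byzantine clients.

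**Arbitrary correlations.** Without Assumption 2.3, the marginals $p_{it}$ no longer determine the answer. Let $U(W)=\bigcup_{t\in W}S_t$.

**Definition 4.5.** A family $z_1,\dots,z_n$ in a Euclidean space is *hidden from $W$* if its mean $\bar z$ has norm one and
$$\mathbb P\big(\mathrm{dist}(\bar z,\mathrm{span}\{z_i:i\in U(W)\})\ge1/2\big)\ge1/20.$$
Let $\mathrm{cost}^*_\gamma(W)$ be the infimum of $\max_i\|z_i\|$ over hidden families with $\frac1n\sum_i\|z_i\|^2\le\gamma$. Define $\mathrm{Cap}^*$ from $\mathrm{cost}^*$ as in Definition 2.4.

**Theorem 4.6.** Let $\delta=0$. For every schedule, with arbitrary correlations within rounds, (2) holds when $\varepsilon_\star$ is defined using $\mathrm{Cap}^*$.

The method for this theorem needs the joint distributions, and we do not claim that its weights can be computed efficiently.

## 5 Conclusion and Future Work

The capacity of a schedule determines, up to logarithms, how much non-convex optimization the schedule permits. Under Assumption 2.3, Byzantine clients add only their unavoidable error floor.

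Several questions remain. We do not prove optimality for errors above $\zeta$, or for random participation that is dependent across rounds. We do not know the optimal error when attackers and positive correlations occur together, since the weights behind Theorem 4.6 can be negative and large. Extending the characterization to stochastic or compressed gradients is also open.

## References

- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk, S. Voitovych. Byzantine-robust federated learning: Impact of client subsampling and local updates. ICML, 2024.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
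- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- J. Chen, G. Valiant, P. Valiant. Worst-case analysis for randomly collected data. NeurIPS, 2020.
- X. Gu, K. Huang, J. Zhang, L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.
- S. Horváth, P. Richtárik. Nonconvex variance reduced optimization with arbitrary sampling. ICML, 2019.
- D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.
- D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
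- S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
- G. Malinovsky, P. Richtárik, S. Horváth, E. Gorbunov. Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences. NeurIPS, 2024. arXiv:2311.14127.
- K. Otsuka, Y. Takezawa, M. Yamada. Delayed momentum aggregation: Communication-efficient Byzantine-robust federated learning with partial participation. ICML, 2026.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
- A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. ICLR, 2025.
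- A. Tyurin, P. Richtárik. A computation and communication efficient method for distributed nonconvex problems in the partial participation setting. NeurIPS, 2023.
- S. Wang, M. Ji. A unified analysis of federated learning with arbitrary client participation. NeurIPS, 2022.

## Appendix A. Useful Facts

**(F1)** Clipping is $1$-Lipschitz, and $\|x-\mathrm{clip}_\lambda(x)\|=(\|x\|-\lambda)_+\le\|x\|^2/(4\lambda)$.

**(F2)** If more than half of the weight lies within distance $t$ of a point $y$, then $\mathrm{Med}$ lies within $3t$ of $y$. Indeed, a ball of radius $2t$ around any member of this majority contains all of it. So the chosen ball has radius at most $2t$, and it must contain a member of the majority.

**(F3)** A covariance matrix $\Sigma$ with nonpositive off-diagonal entries satisfies $\Sigma\preceq2\,\mathrm{diag}(\Sigma)$. Indeed, writing $|x|$ for the entrywise absolute value,
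$$x^\top\Sigma x\le2x^\top\mathrm{diag}(\Sigma)x-|x|^\top\Sigma|x|.$$

**(F4)** If each of $R$ independent events has probability at least $0.8$, then more than half occur, except with probability $e^{-0.18R}$. This is Hoeffding's inequality.

## Appendix B. Analysis of the Method

Call $k$ to $\mathrm{Estimate}$ uses $b_k=\min\{\nu(k),V\}\ge1$. The endpoints of all windows therefore depend only on the probabilities, and are deterministic.

### B.1 Technical Lemmas

**Lemma B.1.** The weights of a completed $\mathrm{Batch}(r)$, with $r\ge1$, are nonnegative and satisfy $\mathbb Ew_i\le1/n$. For fixed vectors $v_i$ with $\max_i\|v_i\|\le\rho$ and $\frac1n\sum_i\|v_i\|^2\le\sigma^2$,
$$\mathbb E\Big\|\sum_iw_iv_i-\frac1n\sum_iv_i\Big\|^2\le8\Big(\frac{\rho^2}{r^2}+\frac{\sigma^2}\gamma\Big).$$

*Proof.* The first claim follows from the definition of the weights. Let $h_0=2n/\min\{r,\gamma\}$. Each window $W'$ has cost above $r$, so every group $H$ of size $h\ge h_0$ satisfies
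$$m(H,W')>\min\Big\{\frac h2,\ \frac{\gamma h}n-1,\ \frac{r^2h^2}{n^2}-1\Big\}\ge\frac h2\min\Big\{1,\frac\gamma n,\frac{r^2h}{n^2}\Big\}.$$
Sum over the $2P$ windows, taking $H$ to be the $h$ lowest-ranked clients. The client $i$ of rank $h$ is the most frequent member of $H$. Its expected number of appearances in the batch is thus
$$m_i\ge P\min\{1,\gamma/n,r^2h/n^2\}.$$
Since $1-\pi_i\le e^{-m_i}$ and $e^P-1\ge r^2$,
$$\frac{1-\pi_i}{\pi_i}\le\frac1{e^{m_i}-1}\le\frac1{r^2}+\frac n\gamma+\frac{n^2}{Pr^2h}.$$

By Assumption 2.3 and independence of the rounds, two clients $i\ne j$ both miss the batch with probability at most $(1-\pi_i)(1-\pi_j)$. So (F3) applies to the weights. Using $\sum_{h\le n}1/h\le P$, the variance of $\sum_iw_iv_i$ is at most
$$\frac2{n^2}\sum_{i:\ \mathrm{rank}\ge h_0}\frac{1-\pi_i}{\pi_i}\|v_i\|^2\le\frac{4\rho^2}{r^2}+\frac{2\sigma^2}\gamma.$$
The bias comes from the fewer than $h_0$ discarded clients. Its square is at most
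$$\min\Big\{\frac{\rho^2h_0^2}{n^2},\ \frac{\sigma^2h_0}n\Big\}\le\frac{4\rho^2}{r^2}+\frac{2\sigma^2}\gamma.$$
Adding the two bounds proves the lemma. ∎

**Lemma B.2.** Let $b\ge1$, $\rho=b\varepsilon$ and $s=\min\{\rho,\zeta\}$. Suppose the honest vectors $z_i$ are determined before the call, have mean $\bar z$, and satisfy
$$\frac1G\sum_{i\in\mathcal G}\|z_i-\bar z\|^2\le4s^2,\qquad\frac1G\sum_{i\in\mathcal G}(\|z_i-\bar z\|-2\rho)_+\le\beta.$$
Then, except with conditional probability $2e^{-0.18R}$,
$$\|\mathrm{Estimate}(z,b)-\bar z\|\le3\big(1200\,\varepsilon/\Lambda+1010\,\delta\rho+\beta\big).$$

*Proof.* **First phase.** Let $A=\{i\in\mathcal G:\|z_i-\bar z\|\le10s\}$. Markov's inequality gives $|A|\ge0.96\,G\ge0.64\,n$.

Apply Lemma B.1 with $v_i=1$ on $A$ and $v_i=-1$ elsewhere. Their mean is at least $0.28$, and the mean squared error is at most $16/\Lambda^2$. Since $\Lambda\ge50$, the set $A$ carries more than half of the weight with probability at least $0.9$.

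This event depends only on participation in the batch, so these events are independent across batches. By (F4) and two uses of (F2), we have $\|\mu-\bar z\|\le90s$, except with probability $e^{-0.18R}$.

**Second phase.** Condition on a history with $\|\mu-\bar z\|\le90s$. Put $v_i=\mathrm{clip}_{92\rho}(z_i-\mu)$ for $i\in\mathcal G$, and $v_i=0$ otherwise. The error of one batch equals
$$\Big(\sum_iw_iv_i-\frac1n\s_{}\!\!\!\sum_iv_i\Big)+\sum_{i\in\mathcal B}w_i\,\mathrm{clip}_{92\rho}(\tilde z_i-\mu)+\frac1n\sum_{i\in\mathcal G}(v_i-z_i+\mu)-\frac{|\mathcal B|}n(\bar z-\mu).$$
We bound the four terms in order.

1. We have $\|v_i\|\le92\rho$ and $\frac1n\sum_i\|v_i\|^2\le(92s)^2$. By Lemma B.1, the first term has second moment at most $16(92\varepsilon/\Lambda)^2$. Its norm is at most $1200\,\varepsilon/\Lambda$ with probability at least $0.9$.
2. With probability at least $0.9$, we have $\sum_{i\in\mathcal B}w_i\le10\delta$. The second term then has norm at most $920\,\delta\rho$, whatever the replies.
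3. By (F1) and $\|\mu-\bar z\|\le90\rho$, the third term has norm at most $\beta$.
4. The fourth term has norm at most $90\,\delta\rho$.

The events in items 1 and 2 again depend only on participation in the batch. Facts (F4) and (F2) finish the proof. ∎

### B.2 Main Results

*Proof of Theorem 4.1.* **Accuracy of each call.** In a difference call, $\|x^k-x^{k'}\|\le\nu(k)\varepsilon/L$, so $\|z_i\|\le\rho$ for honest $i$. The variance of these vectors is at most $\min\{\rho^2,4\zeta^2\}$. Lemma B.2 applies with $\beta=0$.

In a direct call (line 1), the variance is at most $\zeta_0^2=\rho\varepsilon$. For $k=0$, this follows from Assumptions 2.1 and 2.2. For $k\ge1$, we have $V\le\nu(k)<L\Delta/\varepsilon^2$, which forces $\zeta_0=\zeta$. Since $\rho\varepsilon\le s^2$, Lemma B.2 applies, and (F1) gives $\beta=\varepsilon/8$.

By the choice of $R$, all of the at most $K$ calls meet their bounds with probability at least $0.9$. Assume this event.

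**Accuracy of $g^k$.** Unrolling line 2 writes $g^k$ as a sum of at most $J$ estimates, whose targets telescope to $\nabla f(x^k)$. One estimate is direct. The parameters $b$ of the others are distinct powers of two below $V$, so all the parameters sum to at most $3V$. Since $\delta V\le1$,
$$\|g^k-\nabla f(x^k)\|\le3\big(1200J/\Lambda+3030+1/8\big)\varepsilon\le10^4\varepsilon.$$
Any output therefore has the stated accuracy. If the method does not stop at step $k$, smoothness gives
$$f(x^{k+1})\le f(x^k)-\frac\varepsilon L\big(\|g^k\|-10^4\varepsilon\big)+\frac{\varepsilon^2}{2L}<f(x^k)-\frac{\varepsilon^2}L.$$
This cannot happen $K$ times.

**Number of rounds.** Suppose the timetable of all $K$ calls is incomplete after round $T$. Its windows, the last one possibly unfinished, partition $\{1,\dots,T\}$. Each window $W$ of call $k$ has $\mathrm{cost}_\gamma(W^-)\le\Lambda b_k$, because it did not end earlier.

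Each call has $4RP$ windows, with $P\lesssim\log(2nK)$. Moreover,
$$\sum_{k<K}b_k\le2K+\sum_{1\le k<K}\nu(k)\le2KJ.$$
This partition shows that
$$\mathrm{Cap}_\gamma(T)\lesssim R\Lambda JK\log(2nK)\lesssim K\log^4(2nK).$$
For large $c_1$, this contradicts the hypothesis. ∎

**Remark B.3.** If $p_{it}=\mathbf 1\{i\in S_t\}$, the variance in Lemma B.1 vanishes and $w_i\le1/n$. The lemma then holds without expectation, for every realized batch and all vectors. All events used in Lemma B.2 hold surely, however the sets $S_t$ were generated.

## Appendix C. The Lower Bound

### C.1 Technical Lemmas

**Lemma C.1.** Suppose $\mathrm{cost}_\gamma(W)=r<\infty$. Then some family hidden from $W$ has $\max_i\|z_i\|^2\le2r^2$ and $\frac1n\sum_i\|z_i\|^2\le2\gamma$.

*Proof.* Let $H$ attain the cost. Put $h=|H|$, $m=m(H,W)$ and $\sigma^2=1+2m$. Take orthonormal vectors $u$ and $(e_i)_{i\in H}$, and let $\bar e=\frac1h\sum_{i\in H}e_i$. Define
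$$z_i=\frac nh\big(u+\sigma(e_i-\bar e)\big)\ \text{ for }i\in H,\qquad z_i=0\ \text{ otherwise}.$$
Then $\bar z=u$ and $\|z_i\|^2\le2(n/h)^2(1+m)$, which gives both norm bounds.

Let $j=|H\cap U(W)|$. Since $\mathbb Ej\le m$, with probability at least $1/3$ we have $j\le3m/2\le3h/4$. On this event, the vector
$$v=u-\frac h{\sigma(h-j)}\sum_{i\in H\cap U(W)}(e_i-\bar e)$$
is orthogonal to every $z_i$ with $i\in U(W)$. It satisfies $\langle v,u\rangle=1$ and
$$\|v\|^2=1+\frac{jh}{\sigma^2(h-j)}\le1+\frac{6m}{1+2m}\le4.$$
Hence $u$ is at distance at least $1/2$ from the observed span. ∎

**Chains.** A *link* consists of a scale $\ell\in\{1,2,4,\dots\}$ and vectors $z_1,\dots,z_n\in\mathbb R^D$ with
$$\|\bar z\|=1,\qquad\max_i\|z_i\|\le3\ell,\qquad\frac1n\sum_i\|z_i\|^2\le3\gamma.$$
A link is *plain* if all its vectors are equal. A *chain* is a sequence of links $(\ell_k,(z_{ki})_i)$, $k=1,\dots,N$, whose first link is plain and whose scales satisfy $\ell_k\le2\ell_{k-1}$.

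Let $\Pi(y)=y/\sqrt{1+\|y\|^2}$. Then $\|\Pi\|\le1$ and $\|D\Pi\|\le1$, and $\|D^2\Pi\|\lesssim1$ in every dimension. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0.9]$ and $1$ on $[0.95,\infty)$. For $x=(x_1,\dots,x_N)\in(\mathbb R^D)^N$, put
$$u_k=\langle\bar z_k,\Pi(x_k/\ell_k)\rangle,\qquad a_1=1,\qquad a_k=\chi(u_{k-1})^2\quad(k\ge2),$$
$$q_k=\prod_{j>k:\ \ell_j=\ell_k}(1-a_j),\qquad \phi_{ki}=\ell_k\langle z_{ki}-\bar z_k,\Pi(x_k/\ell_k)\rangle.$$
Define
$$F=\sum_k\ell_k\Big[(\|x_k\|/\ell_k-10)_+^2-a_k(1+u_k)\Big],\qquad F_i=F-\sum_kq_ka_k\phi_{ki}.$$
Since $\sum_i\phi_{ki}=0$, the function $F$ is the average of the $F_i$.

**Lemma C.2.**

(a) We have $F(0)-\inf F\le2\sum_k\ell_k$ and $\|\nabla F_i(0)\|=1$.

(b) Each $\nabla F_i$ is Lipschitz with an absolute constant, and everywhere
$$\frac1n\sum_i\|\nabla F_i-\nabla F\|^2\lesssim\gamma\log\big(2\max_k\ell_k\big).$$

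(c) If $u_N(x)<0.95$, then $\|\nabla F(x)\|\gtrsim1$.

(d) Let $F_i^\kappa$ be $F_i$ with $a_k$ replaced by zero for all $k>\kappa$. It depends on the link vectors only through links $1,\dots,\kappa-1$ and the single vector $z_{\kappa i}$. If $u_k(x)<0.9$ for all $k\ge\kappa$, then $F_i=F_i^\kappa$ near $x$.

*Proof.* **(a)** We have $F(0)\le0$ and $F\ge-2\sum_k\ell_k$. Near the origin, $a_k=0$ for $k\ge2$, and $\phi_{1i}=0$. Thus $\nabla F_i(0)=(-\bar z_1,0,\dots,0)$.

**(b)** Since $\ell_k\le2\ell_{k-1}$, the $k$-th summand of $F$ has an $O(1/\ell_k)$-Lipschitz gradient. Each block $x_k$ enters at most two summands, so $\nabla F$ is $O(1)$-Lipschitz.

Fix a client $i$ and a scale $\ell$, and let all sums run over links of this scale. Let $k^-$ be the previous link of this scale, and define
$$Y_{ki}=a_k\phi_{ki}+(1-a_k)Y_{k^-i},$$
starting from zero. The last of these functions is $Y_i=\sum_kq_ka_k\phi_{ki}$. Also $\sum_kq_ka_k\le1$.

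Let primes denote derivatives along a unit vector $h=(h_1,\dots,h_N)$, with $h_0=0$. Then
$$|\phi_{ki}|,|Y_{ki}|\lesssim\ell^2,\qquad|\phi_{ki}'|\lesssim\ell,\qquad|\phi_{ki}''|\lesssim1,$$
$$|a_k'|\lesssim\frac{\sqrt{a_k}\,\|h_{k-1}\|}\ell,\qquad|a_k''|\lesssim\frac{\|h_{k-1}\|^2}{\ell^2}.$$
Cauchy–Schwarz gives $\sum_kq_k|a_k'|\lesssim1/\ell$. Differentiating the recursion and unrolling it gives
$$Y_i'=\sum_kq_k\big[a_k\phi_{ki}'+a_k'(\phi_{ki}-Y_{k^-i})\big].\tag{3}$$
Hence $|Y_i'|\lesssim\ell$. The same argument, applied to initial segments, gives $|Y_{ki}'|\lesssim\ell$. Differentiating the recursion twice now gives
$$|Y_i''|=\Big|\sum_kq_k\big[a_k\phi_{ki}''+2a_k'(\phi_{ki}'-Y_{k^-i}')+a_k''(\phi_{ki}-Y_{k^-i})\big]\Big|\lesssim1.$$

For the heterogeneity bound, the vectors $\nabla\phi_{ki}$ lie in distinct blocks, as do the vectors $\nabla a_k$. So (3) yields
$$\|\nabla Y_i\|^2\lesssim\sum_kq_ka_k\Big(\|\nabla\phi_{ki}\|^2+\frac{\phi_{ki}^2+Y_{k^-i}^2}{\ell^2}\Big).$$
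The averages over $i$ of $\|\nabla\phi_{ki}\|^2$ and $\phi_{ki}^2/\ell^2$ are at most $3\gamma$. By convexity, so is the average of $Y_{k^-i}^2/\ell^2$. Therefore $\frac1n\sum_i\|\nabla Y_i\|^2\lesssim\gamma$.

Finally, each block enters the functions $Y_i$ of at most two scales. Summing over scales therefore costs a factor two in smoothness, and at most twice the number of scales in squared heterogeneity.

**(c)** Let $k$ be the first index with $u_k<0.95$, so that $a_k=1$. Write $y=x_k/\ell_k$ and $t=\|y\|$. Since $\chi$ is nondecreasing and $1+u_{k+1}\ge0$,
$$\nabla_{x_k}F=2(t-10)_+\frac yt-\lambda\,D\Pi(y)\bar z_k\qquad\text{for some }\lambda\ge1.$$
The matrix $D\Pi(y)$ has radial eigenvalue $(1+t^2)^{-3/2}$ and tangential eigenvalue $(1+t^2)^{-1/2}$.

If $t\le10$ or $\langle y,\bar z_k\rangle\le0$, the two terms, including their signs, have nonnegative inner product. The norm is then at least
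$$\max\{2(t-10)_+,\ (1+t^2)^{-3/2}\}\gtrsim1.$$

Otherwise, $u_k<0.95$ implies that the angle $\theta$ between $y$ and $\bar z_k$ has $0<\cos\theta<0.96$. The tangential component of the gradient then has norm $\xi\ge0.28\,\lambda(1+t^2)^{-1/2}$. The radial component is at least $2(t-10)-\xi$. The norm is thus at least $\max\{\xi,t-10\}\gtrsim1$.

**(d)** When $a_k=0$ for all $k>\kappa$, we have $q_\kappa=1$. The terms containing vectors of link $\kappa$ combine to
$$-\ell_\kappa a_\kappa\big(1+\langle z_{\kappa i},\Pi(x_\kappa/\ell_\kappa)\rangle\big).$$
The last claim holds because $\chi$ vanishes below $0.9$. ∎

### C.2 Main Results

*Proof of Theorem 4.2.* Put $\gamma=\zeta^2/\varepsilon^2$. Take a partition $(W_j)$ attaining the capacity, with costs $r_j\ge1$. By Lemma C.1, for each $j$ there is a family hidden from $W_j^-$ with
$$\max_i\|z_i\|\le3r_j,\qquad\frac1n\sum_i\|z_i\|^2\le3\gamma.\tag{4}$$

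**Step 1: the chain.** Split the clients into halves $I_1,I_2$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Let $\ell$ be the least power of two with $\ell\ge r_j$. A *stage of type $j$* consists of the following links, in order:

1. plain links of scales $1,2,4,\dots,\ell$;
2. a *main link* of scale $\ell$, carrying the family (4);
3. two *separators* of scale one, with vectors $\frac n{|I_1|}\mathbf 1\{i\in I_1\}e$ and $\frac n{|I_2|}\mathbf 1\{i\in I_2\}e$, where $e$ is a unit vector.

For each $j$ in order, include $R'=\lceil20\ln(20T)\rceil$ stages of type $j$. End with one plain link of scale one. This is a chain, with
$$\max_k\ell_k\le2T,\qquad\sum_k\ell_k\lesssim\log(2T)\,\mathrm{Cap}_\gamma(T).$$
Apply an independent, uniformly random orthogonal transformation of $\mathbb R^D$ to each link.

**Step 2: the stages last for $T$ rounds.** We define a process that depends only on participation. The first stage starts in round $1$. In round $t$, let $U$ be the set of clients that have appeared since the current stage started, including those in $S_t$. The stage *survives* the round if its main link satisfies
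$$\mathrm{dist}(\bar z,\mathrm{span}\{z_i:i\in U\})\ge1/2.$$
Otherwise it *ends*, and the next stage starts in round $t+1$.

Suppose a stage of type $j$ starts in $W_j^-$. Conditionally on the past, it survives the rest of $W_j^-$ with probability at least $1/20$. This follows from independence of the rounds, since observing fewer rounds can only increase the distance.

Call type $j$ *early* if its last stage ends before the last round of $W_j$. For the first early type, all $R'$ stages start and end within $W_j^-$. So some type is early with probability at most $T(19/20)^{R'}\le1/20$. If no type is early, there is a current stage in every round $t\le T$.

Fix such a participation outcome, and fix all coins of the method.

**Step 3: no method gets ahead of this process.** For each round $t$ and client $i\in S_t$, choose a link $\kappa$ of the current stage:

- If the stage survives, $\kappa$ is its main link.
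- If the stage ends and $i\in I_2$, then $\kappa$ is its first separator.
- If the stage ends and $i\in I_1$, then $\kappa$ is its second separator.

*Grant* this client all vectors of the links before $\kappa$. In the first case, also grant $(z_{\kappa j})_{j\in U}$. In the other two cases $z_{\kappa i}=0$. In every case, the grant determines $F_i^\kappa$, and it contains every grant made in an earlier round.

Consider the modified run in which the queries of this client are answered using $F_i^\kappa$. By induction, each query is a function of the corresponding grant. The final output is a function of links $1,\dots,N-1$; for it, set $\kappa=N$ and grant those links.

Condition on the grant for a query or for the output, and take any $k\ge\kappa$. The projection of $\bar z_k$ onto the span of the granted vectors of link $k$ has norm at most $\sqrt3/2<0.87$. The remaining component is uniform on a sphere of radius at most one, in a subspace of dimension at least $D-n$. Since $\|\Pi\|\le1$, Chebyshev's inequality gives
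$$\mathbb P(u_k\ge0.9)\le\frac1{0.03^2(D-n)}.$$

There are at most $(nTQ+1)N$ such events. For $D$ large enough, none occurs with probability at least $19/20$. By Lemma C.2(d), the real and modified runs then coincide. The output has $u_N<0.9$, so $\|\nabla F(\widehat x)\|\gtrsim1$ by Lemma C.2(c).

The overall probability of this conclusion is at least $0.9$. By averaging, it has probability at least $0.9$ for some fixed choice of the orthogonal transformations.

**Step 4: scaling.** Let $L_0$ be the absolute smoothness constant in Lemma C.2(b). Apply the argument above to the rescaled losses
$$f_i(x)=\frac{L_0\alpha^2}L\,F_i\Big(\frac{L(x-x^0)}{L_0\alpha}\Big),\qquad\alpha=\frac{c\,\varepsilon}{\sqrt{\log(2T)}}.$$
These are $L$-smooth, and their gradients are those of the $F_i$ multiplied by $\alpha$. By Lemma C.2:

- the initial gap is $\lesssim c^2\varepsilon^2\,\mathrm{Cap}_\gamma(T)/L\le c^2\Delta$;
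- the squared heterogeneity is $\lesssim c^2\varepsilon^2\gamma=c^2\zeta^2$;
- the initial gradients satisfy $\|\nabla f_i(x^0)\|^2=\alpha^2\lesssim c^2L\Delta$, because $\mathrm{Cap}_\gamma(T)\ge1$.

For a small absolute constant $c$, Assumptions 2.1 and 2.2 hold. The output has gradient norm $\gtrsim\alpha$. ∎

*Proof of Corollary 4.3.* Since $\mathrm{Cap}\le T$, we have $\varepsilon_\star>0$. Theorem 4.2 gives the lower bound involving $\varepsilon_\star$.

For the floor, with $\delta>0$, we use the two-instance argument of Karimireddy et al. (2022). Take $d=1$ and $x^0=0$. Let $\delta n$ clients act according to the loss $Lx^2/2-\zeta_0x/\sqrt\delta$, and the others according to $Lx^2/2$.

The assumptions hold whether the former clients are honest or Byzantine, and the output has the same law in both cases. The two resulting gradients differ by $\sqrt\delta\,\zeta_0$ at every point. Hence $\mathcal E(T)\ge\sqrt\delta\,\zeta_0/2$. Both $\varepsilon_\star$ and $\sqrt\delta\,\zeta_0$ are at most $\zeta$, so the left inequality of (2) follows.

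For the right inequality, put
$$\varepsilon=\max\{\sqrt\delta\,\zeta_0,\ c_2\varepsilon_\star\log^2(2nT)\}$$
with $c_2$ a large absolute constant. Returning $x^0$ shows that $\min\{\mathcal E(T),\zeta\}\le\zeta_0$, so we may assume $\varepsilon\le\zeta_0$.

Then $\varepsilon_1=2\varepsilon_\star\le\zeta$, and the definition of $\varepsilon_\star$ gives
$$L\Delta/\varepsilon_1^2<\mathrm{Cap}_{\zeta^2/\varepsilon_1^2}(T)\le T.$$
The parameters (1) therefore satisfy $K\le T$, $K\le3L\Delta/\varepsilon^2$ and $\gamma\le\zeta^2/\varepsilon_1^2$. By monotonicity,
$$\mathrm{Cap}_\gamma(T)>L\Delta/\varepsilon_1^2\ge c_1K\log^4(2nK).$$
Theorem 4.1 now gives $\mathcal E(T)\lesssim\varepsilon$. ∎

## Appendix D. Analysis for Correlated Participation

### D.1 Technical Lemmas

**Lemma D.1.** Suppose $\mathrm{cost}^*_\gamma(W)>r$. There is a randomized rule choosing real weights $w$, supported on $U(W)$, with the following property. For every fixed family with mean $\bar v$, $\max_i\|v_i\|\le\rho$ and $\frac1n\sum_i\|v_i\|^2\le\sigma^2$,
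$$\mathbb P\Big(\Big\|\sum_iw_iv_i-\bar v\Big\|>20\max\{\rho/r,\ \sigma/\sqrt\gamma\}\Big)\le0.1.$$

*Proof.* By scaling, it suffices to take $\rho=r$ and $\sigma^2=\gamma$. We first show that every such family satisfies
$$\mathbb P\big(\mathrm{dist}(\bar v,\mathrm{span}\{v_i:i\in U(W)\})\ge1\big)<1/20.\tag{5}$$

Suppose not. Then $\|\bar v\|\ge1$. Let $A$ be the linear contraction that divides the direction $\bar v$ by $\|\bar v\|$ and fixes its orthogonal complement.

On the event in (5), write any vector in the span as $v=t\bar v+v_\perp$ with $v_\perp\perp\bar v$. If $t\ne0$, then $v/t$ is also in the span, so $\|v_\perp\|\ge|t|$. Thus, for every $t$,
$$\|A(\bar v-v)\|^2=(1-t)^2+\|v_\perp\|^2\ge(1-t)^2+t^2\ge1/2.$$
The family $(Av_i)$ is therefore hidden from $W$ and obeys the same norm bounds. This contradicts $\mathrm{cost}^*_\gamma(W)>r$ and proves (5).

The Gram matrices of the families under consideration form the compact convex set
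$$\mathcal S=\{\Sigma\succeq0:\ \Sigma_{ii}\le r^2\text{ for all }i,\ \ \mathrm{tr}\,\Sigma\le n\gamma\}.$$
For a deterministic rule $w=w(U(W))$, define
$$\Psi(w,\Sigma)=\mathbb E\min\Big\{1,\ \tfrac1{20}\sqrt{(w-\mathbf 1/n)^\top\Sigma\,(w-\mathbf 1/n)}\Big\}.$$
This function is continuous and concave in $\Sigma$. By (5), for each $\Sigma$, projecting the mean onto the observed span gives a rule with $\Psi<0.1$.

By compactness, a finite collection of rules contains such a rule for every $\Sigma$. Apply the convex–concave minimax theorem to mixtures of these rules and the set $\mathcal S$. It gives one mixture with $\Psi\le0.1$ for all $\Sigma$. Markov's inequality finishes the proof. ∎

### D.2 Main Results

*Proof of Theorem 4.6.* The function $\mathrm{cost}^*$ has the same monotonicity as $\mathrm{cost}$, and $\mathrm{cost}^*_\gamma(\emptyset)=1$. Families satisfying (4) exist by definition. So the proof of Theorem 4.2 applies unchanged to $\mathrm{Cap}^*$.

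For the upper bound, keep the parameters (1) and modify Algorithm 1 as follows.

- Every call $k\ge1$ is a difference call, with $b_k=\nu(k)$.
- Call $0$ uses $b_0=K$ and $z_i=\mathrm{clip}_{K\varepsilon}(\nabla f_i(x^0))$. By (F1), their mean is within $\varepsilon/2$ of $\nabla f(x^0)$.
- A batch is one window, ending when its $\mathrm{cost}^*_\gamma$ exceeds $\Lambda b_k$. It returns $\sum_iw_iz_i/\sum_iw_i$ with the weights of Lemma D.1, or zero if the denominator vanishes.
- A call returns the $\mathrm{Med}$ of $R$ batches.

In every call, $\|z_i-\bar z\|\le2b_k\varepsilon$ and the variance is at most $4\zeta^2$. For call $0$, the variance bound uses that clipping is $1$-Lipschitz.

Apply Lemma D.1 to the family $z_i-\bar z$ and to the constant family $1$. With probability at least $0.8$,
$$\Big\|\sum_iw_i(z_i-\bar z)\Big\|\le\frac{40\varepsilon}\Lambda,\qquad\Big|\sum_iw_i-1\Big|\le\frac{20}\Lambda\le\frac12.$$
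By (F2) and (F4), each call has error at most $240\,\varepsilon/\Lambda$, except with probability $e^{-0.18R}$. So, with probability at least $0.9$, every $g^k$ has error at most $6\varepsilon$.

The descent and window-counting arguments of Theorem 4.1 apply unchanged, as does the deduction of (2). ∎

## Appendix E. Capacity of Special Schedules

*Proof of Proposition 4.4.* **(a)** Put $P_h=p_1+\dots+p_h$. An interval $W$ of $w+1$ rounds has
$$\mathrm{cost}_\gamma(W^-)=\min\Big\{\frac nh\sqrt{1+wP_h}:\ wP_h\le M_h\Big\}.$$
The function $w/\sqrt{1+wP_h}$ is increasing in $w$. Hence $|W|/\mathrm{cost}_\gamma(W^-)\le\Gamma$, which gives the lower bound.

If $\Gamma\le2$, the upper bound follows from $\mathrm{Cap}\le T$. Otherwise, take the maximizing $h$ and use intervals of $\lfloor M_h/P_h\rfloor+1$ rounds. Each full interval has length at least $(\Gamma-1)$ times its cost. The final interval costs at most $\frac nh(1+M_h)\le\min\{\gamma,2n\}$.

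**(b)** The group of absent clients gives the upper bound. At least half of any underobserved group is absent, which gives the lower bound.

**(c)** A client absent throughout $W^-$ has $\tau_i\ge|W|$. Hence $A(W^-)|W|\le n\Gamma$, and (b) gives the lower bound.

For the upper bound, take the maximizing $h$. End each interval once more than half of the $h$ slowest clients have appeared in it. These clients appear at most $h(T/\tau_h+1)$ times in total, so there are at most $2T/\tau_h+3$ intervals. By (b), each costs at most $2n/h$. ∎

It remains to verify the table in Section 4. For uniform cohorts, $P_h=hC/n$, and the maximum in (a) is attained at $h=n$.

For $\gamma=\infty$, the inequalities $\frac h2p_{\lceil h/2\rceil}\le P_h\le hp_h$ give $\Gamma\asymp1+\max_h\sqrt h/(np_h)$. Finally, every nonincreasing nonnegative sequence satisfies
$$\max_hh\,y_h\le\sum_hy_h\le(1+\ln n)\max_hh\,y_h.$$
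Taking $y_h=p_h^{-2}$ and $y_h=\tau_h$ gives the last two rows.
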